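# A Short Proof of the Effective Horizon Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective horizon of Laidlaw, Russell, and Dragan measures how hard it is to solve a deterministic MDP with random exploration. Their main theorem bounds it in terms of Q-values and action gaps, and its proof rests on a variance estimate and Bernstein's inequality. We show that both can be replaced by one elementary inequality, which is checked at the four corners of the unit square. The resulting proof fits on a page and quotes no concentration theorem. It recovers the full theorem under the original hypotheses, with the constant 6 lowered to 5. The same argument also gives the corresponding bound for a policy gradient algorithm.

## 1 Introduction

Random exploration can take exponentially long to find a good policy, yet it is often enough for reinforcement learning (RL) in practice. Laidlaw, Russell, and Dragan [1] account for this with the *effective horizon*. This quantity records how much lookahead, and how many rollouts, a simple algorithm called Greedy Over Random Policy (GORP) needs in order to act optimally. Their main theorem [1, Theorem 5.4] bounds it by quantities that can be read off the MDP's value functions.

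The theorem comes down to one question: how often do the rollouts of a worse action sequence outscore those of the best one? The answer has to reflect that nonnegative returns with a small mean also have small fluctuations. The original proof captures this by bounding the variance of each return, centering the difference of two returns, bounding its range, applying Bernstein's inequality, and simplifying the exponent.

We replace all of these steps with the observation that, for $\varepsilon>0$,

$$
(1+\varepsilon)^{x-y}\;\le\;1+\varepsilon(x-y)+\varepsilon^2y
\qquad\text{for all }x,y\in[0,1]. \tag{1}
$$

Think of $x$ as a return of the worse sequence and $y$ as a return of the best. The right side is affine, so its expectation involves only the gap and the best Q-value. These are exactly the quantities in the theorem, which then follows from Markov's inequality and a union bound.

## 2 Preliminaries

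We work in the setting of [1]. A deterministic MDP has a finite state set $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, a horizon $T$, a discount $\gamma\in[0,1]$, a start state $s_1$, transitions $f(s,a)$, and rewards $R(s,a)$. Policies may depend on the timestep. The *return from timestep $t$* is $\sum_{t'=t}^T\gamma^{t'-t}R(s_{t'},a_{t'})$, and a policy is *optimal* if it maximizes the expected return from $s_1$ at timestep 1.

We write $Q^\pi_t$ for the Q-function of a policy $\pi$ and $V^*_t$ for the optimal value function. All values at timestep $T+1$ are zero. The set $\mathcal S^{\mathrm{opt}}_t$ consists of the states that some optimal policy visits at timestep $t$. Logarithms without a base are natural.

**Lookahead.** Fix any exploration policy $\pi^{\mathrm{expl}}$, such as the uniformly random one. Q-value iteration (QVI) started from this policy gives

$$
Q^1=Q^{\pi^{\mathrm{expl}}},\qquad
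Q^{k+1}_t(s,a)=R(s,a)+\gamma\max_{a'}Q^k_{t+1}(f(s,a),a').
$$

For $1\le k\le T$, the MDP is *$k$-QVI-solvable* if every policy that always chooses a maximizer of $Q^k_t(s,\cdot)$ is optimal.

**GORP.** Given positive integers $k$ and $m$, the algorithm commits to one action per iteration. For $t=1,\dots,T$, it does the following.

1. For each sequence $u\in\mathcal A^k$, run $m$ fresh independent episodes. Each replays the $t-1$ committed actions, plays $u$, and then follows $\pi^{\mathrm{expl}}$. Actions scheduled after timestep $T$ are ignored.
2. Find a sequence with the highest average return from timestep $t$, breaking ties arbitrarily, and commit to its first action.

The output is the policy that plays the $T$ committed actions. A run uses $T^2A^km$ timesteps.

**Definition 2.1** (Effective horizon [1])**.** Let $m_k$ be the least $m$ for which GORP with lookahead $k$ outputs an optimal policy with probability at least $1/2$, or $\infty$ if there is none. Set $H_k=k+\log_Am_k$. The *effective horizon* is $H=\min_kH_k$.

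## 3 Related Work

The only earlier proof of the theorem that we know is the original one [1, Appendix A.4]. Laidlaw, Zhu, Russell, and Dragan [2] extend the effective horizon to stochastic environments, but their Lemma 3.4 invokes the deterministic theorem without reproving it. We keep the outline of [1]: interpret $Q^k$ as a maximum over action sequences, compare each bad sequence with a best one, and take a union bound. The cost of identifying good actions from rollouts was studied earlier by Dimitrakakis and Lagoudakis [3], among others.

Our comparison step belongs to a classical line of arguments. Applying Markov's inequality to an exponential goes back to Bernstein and to Chernoff [4], and bounding the exponential by a chord is the device of Hoeffding [5]. The closest relative of (1) that we know is due to Koufogiannakis and Young [6, proof of Lemma 1]. They multiply the chord bounds for $(1+\varepsilon)^x$ and $(1-\varepsilon)^y$ and discard the cross term to get an affine bound. Kamath, Şaşoğlu, and Tse [7, Appendix A] give a similar Chernoff bound for a race between two Poisson variables.

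We do not claim that Lemma 4.1 below is new as a tail bound, since it can also be extracted from Bernstein's inequality with a careful variance estimate. Our contribution is the direct route through (1) and the simpler proof of the theorem that results.

## 4 Bounding the Effective Horizon

We first state the comparison that follows from (1).

**Lemma 4.1.** *Let $(X_1,Y_1),\dots,(X_m,Y_m)$ be i.i.d. pairs in $[0,V]^2$ with $\mathbb EY_1=q$ and $\mathbb EX_1\le q-\Delta$, where $\Delta>0$. Then*

$$
\mathbb P\Big(\sum_jX_j\ge\sum_jY_j\Big)\le\exp\Big(-\frac{m\Delta^2}{4qV}\Big).
$$

To apply this to an MDP, let the *gap* $\Delta^k_t(s)$ be the difference between the two largest distinct values of $Q^k_t(s,\cdot)$, and put

$$
\kappa=\max_{1\le t\le T,\;s\in\mathcal S^{\mathrm{opt}}_t,\;a\in\mathcal A}\;
\frac{Q^k_t(s,a)\,V^*_t(s)}{\Delta^k_t(s)^2}.
$$

A pair $(t,s)$ at which all actions tie has no finite gap and is left out of the maximum. In the trivial case where no pair remains, we set $\kappa=1$. Nonnegative rewards give $\Delta^k_t(s)\le\max_aQ^k_t(s,a)\le V^*_t(s)$, and hence $\kappa\ge1$.

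**Theorem 4.2.** *In a $k$-QVI-solvable MDP with nonnegative rewards, GORP with parameters $k$ and $m$ fails to output an optimal policy with probability at most $TA^ke^{-m/(4\kappa)}$. Consequently,*

$$
H_k\le k+\log_A\kappa+\log_A\!\big(5\log(2TA^k)\big). \tag{2}
$$

Theorem 5.4 of [1] is inequality (2) with 6 in place of 5. Appendix A proves both statements in full. The idea is that GORP's first wrong action requires a worse sequence to match or beat the best one. There are fewer than $TA^k$ opportunities for this, and Lemma 4.1 controls each of them.

**Comparison to other proofs.** The table sets the two treatments of the comparison step side by side.

| Step | Proof in [1] | Our proof |
|---|---|---|
| Variance of the returns | Bhatia–Davis inequality [8] | Not needed |
| Centering and range of the centered difference | Estimated separately | Not needed |
| Tail bound | Bernstein's inequality, quoted | Inequality (1), proved here, and Markov's inequality |
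| Exponent | Range term absorbed into variance term | Obtained in final form |
| Independence between the two sequences | Used | Not needed |

Why not quote a simpler textbook bound? The two obvious candidates give weaker theorems. Hoeffding's range-based bound replaces $qV$ by a multiple of $V^2$, which is costly for sparse rewards. For example, suppose exploration is uniform and the only reward is for completing one particular sequence of $T$ actions. Then $\kappa=A^{T-1}$ for $k=1$. Up to the logarithmic term, (2) gives $H_1\le T$, while Hoeffding's bound gives $2T-1$. The usual multiplicative Chernoff bounds, applied to each average at the midpoint of the gap, do retain the factor $qV$. However, their exponent is at best $m\Delta^2/(8qV)$, which misses the constant 6.

## 5 Discussion

The effective horizon bound needs little information about rollouts: their returns lie in $[0,V^*_t(s)]$, and their means are separated. Inequality (1) turns these two facts directly into an error probability.

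**Limitations.** We inherit the assumptions of deterministic dynamics and nonnegative rewards. The bound also still takes the worst case over optimal states, so it does not replace the finer numerical bounds of [1, Appendix C].

**Implications and future work.** Lemma 4.1 allows $X_j$ and $Y_j$ to be dependent, so it applies when several actions are scored from the same episodes. Appendix B uses this to obtain the policy gradient bound of [1], which there requires a separate concentration argument. It would be interesting to know whether the analysis of stochastic environments in [2] can be shortened in a similar way.

# Appendix

## A Proofs of main results

### A.1 Proof of Lemma 4.1

*Proof.* The left side of (1) is convex in $(x,y)$ and the right side is affine, so it suffices to check (1) at the corners of $[0,1]^2$. At $(0,0)$, $(1,0)$, $(1,1)$, and $(0,1)$, the right side minus the left equals $0$, $0$, $\varepsilon^2$, and $\varepsilon^3/(1+\varepsilon)$, respectively. This proves (1).

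Dividing $X_j$, $Y_j$, $q$, and $\Delta$ by $V$, we may assume $V=1$. Since $q\ge\Delta>0$, we can take $\varepsilon=\Delta/(2q)$. Then

$$
\mathbb P\Big(\sum_j(X_j-Y_j)\ge0\Big)
\overset{\text{(i)}}{\le}\Big(\mathbb E\big[(1+\varepsilon)^{X_1-Y_1}\big]\Big)^m
\overset{\text{(ii)}}{\le}(1-\varepsilon\Delta+\varepsilon^2q)^m
=\Big(1-\frac{\Delta^2}{4q}\Big)^m
\le e^{-m\Delta^2/(4q)}.
$$

Step (i) is Markov's inequality for $(1+\varepsilon)^{\sum_j(X_j-Y_j)}$, together with independence of the pairs. Step (ii) takes expectations in (1). ∎

### A.2 Proof of Theorem 4.2

*Proof.* Let $\mu_t(s,u)$ be the expected return from state $s$ at timestep $t$ when we play the sequence $u$ and then follow $\pi^{\mathrm{expl}}$. Then

$$
Q^k_t(s,a)=\max_{u\in\mathcal A^k:\;u_1=a}\mu_t(s,u). \tag{3}
$$

Indeed, the two sides agree for $k=1$. They also obey the same recursion in $k$, as we see by maximizing $\mu_t(s,(a,u))=R(s,a)+\gamma\mu_{t+1}(f(s,a),u)$ over $u$.

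Call an action a *mistake* at $(t,s)$ if it does not maximize $Q^k_t(s,\cdot)$. Any initial sequence of actions without mistakes extends to a policy that is greedy for $Q^k$, and that policy is optimal by assumption. So GORP can fail only by making a mistake, and its first mistake occurs at some $(t,s)$ with $s\in\mathcal S^{\mathrm{opt}}_t$.

Condition on any history of the first $t-1$ iterations with no mistakes, and let $s$ be the state reached. If all actions tie at $(t,s)$, no mistake is possible. Otherwise, write

$$
q=\max_aQ^k_t(s,a),\qquad \Delta=\Delta^k_t(s),\qquad V=V^*_t(s).
$$

By (3), some sequence $u^*$ has mean return $q$, and every sequence $u$ that begins with a mistake has mean return at most $q-\Delta$. Every sampled return lies in $[0,V]$, because rewards are nonnegative and any trajectory of a deterministic MDP can be reproduced by a policy.

GORP can select such a $u$ only if its average return is at least that of $u^*$. By Lemma 4.1, this has probability at most $e^{-m\Delta^2/(4qV)}\le e^{-m/(4\kappa)}$. Summing over $u$ and over the time $t$ of the first mistake gives

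$$
\mathbb P(\text{GORP fails})\le TA^ke^{-m/(4\kappa)}.
$$

Finally, let $L=\log(2TA^k)$. The failure probability is at most $1/2$ for $m=\lceil4\kappa L\rceil$. Since $\kappa\ge1$ and $L\ge\log4>1$, we get $m_k\le4\kappa L+1\le5\kappa L$, which is (2). ∎

## B An additional result for policy gradients

The PG-GORP algorithm of [1] also commits to one action per iteration. At iteration $t$, it runs $m$ independent episodes that replay the committed actions to reach a state $s$ and then follow $\pi^{\mathrm{expl}}$. Let $a^j$ be the action at timestep $t$ in episode $j$, and let $G^j$ be the return from that timestep. The algorithm commits to an action $a$ maximizing $\sum_jW_j(a)$, where

$$
W_j(a)=\frac{\mathbf 1\{a^j=a\}\,G^j}{\pi^{\mathrm{expl}}_t(a\mid s)}.
$$

Assume that $\pi^{\mathrm{expl}}$ gives every action positive probability, and let $\rho=\max_{t,s,a}1/\big(A\,\pi^{\mathrm{expl}}_t(a\mid s)\big)\ge1$. Define $\kappa$ with $k=1$.

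**Theorem B.1.** *In a 1-QVI-solvable MDP with nonnegative rewards, PG-GORP with a suitable $m$ outputs an optimal policy with probability at least $1/2$ using at most $5T^2A\rho\kappa\log(2TA)$ timesteps.*

Theorem B.1 of [1] is this bound with 12 in place of 5.

*Proof.* Given the earlier iterations, the vectors $(W_j(a))_{a\in\mathcal A}$ are i.i.d. over $j$. Each $W_j(a)$ has mean $Q^1_t(s,a)$ and lies in $[0,A\rho V^*_t(s)]$. Lemma 4.1 requires no independence between coordinates, so the argument of Appendix A.2 applies with $k=1$ and $V=A\rho V^*_t(s)$. The failure probability is therefore at most $TAe^{-m/(4A\rho\kappa)}$. This is at most $1/2$ for

$$
m=\lceil4A\rho\kappa\log(2TA)\rceil\le5A\rho\kappa\log(2TA),
$$

and the algorithm uses $T^2m$ timesteps. ∎
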